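# Limiting Transversality for Selections of a Convexified Differential Inclusion: The $C^1$ Case and a Nearly Lipschitz Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proved that an optimal arc of a nonconvex Lipschitz differential inclusion satisfies the maximum principle for every Lipschitz parametrization of the convexified inclusion, with transversality expressed by derivate containers. We ask whether limiting subgradients and normals can be used instead. They can if the convexified inclusion has a dense family of uniformly Lipschitz $C^1$ selections, for instance if it has one $C^1$ parametrization. We then bound this improvement. For every concave modulus of continuity weaker than Lipschitz, we construct an inclusion with that modulus, whose convexification has an everywhere differentiable parametrization, for which the improved principle is false. It fails for the zero selection, even with Clarke's normal cone. The Lipschitz case without smooth selections is left open.

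## 1 Introduction

Let $\mathcal P$ denote the problem
$$
\begin{aligned}
\text{minimize}\quad & g_0(x(1))\\
\text{subject to}\quad & \dot x(t)\in F(t,x(t))\ \text{ a.e. in }[0,1],\\
& x(0)=x_0,\quad g_1(x(1))=0,\quad x(1)\in C.
\end{aligned}
$$
Here $F$ has compact, possibly nonconvex values, $g_0$ and $g_1$ are locally Lipschitz, and $C$ is closed.

For Lipschitz $F$, Zhu [17] and Tuan [14], extending Kaśkosz and Łojasiewicz [7], showed that an optimal arc satisfies a maximum principle for each Lipschitz selection of $\operatorname{co}F$ that generates it. Their argument is topological, and the endpoint data enter through Warga's derivate containers.

Variational arguments give a sharper transversality condition, in terms of limiting subgradients and normals. It is known for the maximum principle of a given control system [15], for the Euler–Lagrange inclusion [6, 3], and for the Hamiltonian inclusion [3, 16]. Palladino and Vinter [10, 11] obtained related conditions for relaxed minimizers when there is a relaxation gap. These results do not allow an arbitrary selection of $\operatorname{co}F$.

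The advantages of the two methods cannot always be combined. Answering a question of Sussmann (see [13] for background), Bressan [2] found two sets that meet in a single point although a Clarke cone to one is strongly transversal to a Boltyanskii cone to the other. Recent work [9] reconciles the methods under assumptions on the target.

We allow arbitrary closed targets and study what is needed of the dynamics. Theorem 3.1 gives limiting transversality for every Lipschitz selection of $\operatorname{co}F$, provided $F$ is Lipschitz and $\operatorname{co}F$ has enough $C^1$ selections. This assumption is implied by that of [17, Corollary 3.1.2]. Theorem 3.2 shows that the result fails for parametrizations that are everywhere differentiable and arbitrarily close to Lipschitz.

For the positive result, we solve the endpoint constraints in the convexified system and choose a solution that maximizes the rank of the endpoint maps on short intervals. Maximal rank arguments go back to Krener [8]. Here the rank can be maximized only on the feasible set, which may be nowhere dense, so the constant rank theorem does not apply. We replace it by a continuation that stays inside the feasible set.

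The counterexample follows Bressan's idea of a target that is transversal but can be avoided topologically. The target comes from the relation $\pi_4(S^3)=\mathbb Z/2$, and the displacement that avoids it is produced by chattering.

Section 2 fixes notation. Section 3 states both theorems and proves the first. Section 4 constructs the counterexample. Section 5 gives a nonoptimal arc that Theorem 3.1 excludes although it satisfies Zhu's condition and the Euler–Lagrange and Hamiltonian inclusions.

## 2 Preliminaries

We write $\|\cdot\|$ for the uniform norm of an arc and $\rho$ for Hausdorff distance.

### 2.1 Multifunctions and Selections

Let $V\subset\mathbb R^n$ be open, and let $F$ be defined on $[0,1]\times V$ with nonempty compact values in $\mathbb R^n$. In the following conditions, $k$ and $m$ are integrable.

- **(H1)** $F(\cdot,x)$ is measurable.
- **(H2)** $\rho(F(t,x),F(t,x'))\le k(t)|x-x'|$.
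- **(H3)** $|v|\le m(t)$ for all $v\in F(t,x)$.
- **(H4)** There are selections $\varphi_1,\varphi_2,\dots$ of $\operatorname{co}F$, measurable in $t$, and $C^1$ and $k(t)$-Lipschitz in $x$, such that $\{\varphi_i(t,x)\}_i$ is dense in $\operatorname{co}F(t,x)$ for a.e. $t$ and all $x$.

A *Lipschitz selection* is a selection that is measurable in $t$ and Lipschitz in $x$ with an integrable constant. Inserting a measurable control into a Lipschitz parametrization in the sense of [17] gives such a selection. A $C^1$ parametrization gives (H4), by restriction to a countable dense set of parameters.

### 2.2 Differential Inclusions

Let $S_F$ be the set of solutions of $\dot x\in F(t,x)$, $x(0)=x_0$. Solutions of $\dot x\in\operatorname{co}F(t,x)$ are called *relaxed*.

**Theorem 2.1** (Fryszkowski and Rzeżuchowski [4]). *Assume (H1)–(H3). Let $\alpha\mapsto x_\alpha\in W^{1,1}$ be a continuous family of relaxed solutions with a common initial value, indexed by a compact metric space. For each $\varepsilon>0$ there is a continuous family $X_\alpha$ of solutions of $\dot x\in F(t,x)$, with that initial value, such that $\|X_\alpha-x_\alpha\|\le\varepsilon$ for all $\alpha$.*

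### 2.3 Generalized Derivatives

The symbols $\partial$ and $N_D$ denote the limiting subdifferential and limiting normal cone [12], and $\partial^c$ denotes Clarke's generalized Jacobian. Clarke's normal cone is $\overline{\operatorname{co}}\,N_D$.

We use only the following property of a derivate container $\Lambda g(x)$ [17, Definition 2.3.1]. There are $C^1$ maps $g^i\to g$, uniformly near $x$, such that whenever $i_j\to\infty$ and $x_j\to x$, the sequence $Dg^{i_j}(x_j)$ is bounded and its cluster points lie in $\Lambda g(x)$.

A Fréchet subgradient is a limit of gradients of any uniform $C^1$ approximations. Hence
$$\partial\langle l,g\rangle(x)\subset\{h^\top l:h\in\Lambda g(x)\}.$$

### 2.4 Extremality

**Definition 2.1.** Let $g:V\to\mathbb R^M$ be locally Lipschitz, $D\subset\mathbb R^M$ closed, and $\bar x\in S_F$ with $g(\bar x(1))\in D$. Let $f$ be a Lipschitz selection of $\operatorname{co}F$ with $\dot{\bar x}=f(t,\bar x)$. We call $\bar x$ a *limiting extremal* for $(f,g,D)$ if there are a nonzero $l\in N_D(g(\bar x(1)))$ and an absolutely continuous $p$ such that
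$$-p(1)\in\partial\langle l,g\rangle(\bar x(1)),\tag{1}$$
$$-\dot p(t)^\top\in p(t)^\top\partial^c_xf(t,\bar x(t))\quad\text{a.e.},\tag{2}$$
$$\langle p(t),\dot{\bar x}(t)\rangle=\max_{v\in F(t,\bar x(t))}\langle p(t),v\rangle\quad\text{a.e.}\tag{3}$$

In Zhu's condition, $D$ is a point and (1) is replaced by $p(1)=h^\top l$ with $h\in\Lambda g(\bar x(1))$. By Section 2.3 this is weaker, after a change in the sign of $l$. In both conditions we take nontriviality to mean $l\ne0$, since $p$ may vanish, as it does for constant $g$.

## 3 Main Results

**Theorem 3.1.** *Assume (H1)–(H4), and let $\bar x,f,g,D$ be as in Definition 2.1. If $\bar x$ is not a limiting extremal, there is $L$ such that for every sufficiently small $y\in\mathbb R^M$ some $x\in S_F$ satisfies*
$$g(x(1))\in y+D,\qquad \|x-\bar x\|\le L|y|.$$

The selection $f$ need not be smooth.

**Corollary 3.1.1.** *Assume (H1)–(H4). Let $\bar x$ be a local solution of $\mathcal P$ in the uniform norm, and let $f$ be any Lipschitz selection of $\operatorname{co}F$ generating $\bar x$. There are $l_0\ge0$, $l_1$ and $\nu\in N_C(\bar x(1))$, not all zero, and an arc $p$ satisfying (2), (3) and*
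$$-p(1)\in\partial\big(l_0g_0+\langle l_1,g_1\rangle\big)(\bar x(1))+\nu.\tag{4}$$

**Proof.** Take $g=(g_0,g_1,\mathrm{id})$ and $D=(-\infty,g_0(\bar x(1))]\times\{0\}\times C$. Optimality rules out the conclusion of Theorem 3.1 for $y=(-\varepsilon,0,0)$. ∎

The next theorem limits any extension of this corollary.

**Theorem 3.2.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. There is an instance of $\mathcal P$ on the open unit ball of $\mathbb R^{12}$, with $x_0=0$, $C=\mathbb R^{12}$, $g_0$ linear, and $g_1$ Lipschitz and semialgebraic, with the following properties.*

1. *$F$ is bounded, satisfies (H1), and $\rho(F(t,x),F(t,x'))\le k\,\omega(|x-x'|)$ for a constant $k$.*
2. *$\operatorname{co}F(t,x)=\{G(t,x)u:u\in\mathbb R^6,\ |u|\le1\}$, where the matrix $G(t,\cdot)$ is everywhere differentiable and has modulus $k\omega$.*
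3. *The arc $\bar x=0$ is a global solution, generated by the selection $f=0$.*
4. *The conclusion of Corollary 3.1.1 fails for this $f$. It also fails if the equality constraint is written as $x(1)\in C':=g_1^{-1}(0)$ and Clarke's normal cone to $C'$ is used.*

Theorem 3.2 is proved in Section 4. The rest of this section proves Theorem 3.1, so we assume that $\bar x$ is not a limiting extremal.

Enlarge $k$ so that it is a Lipschitz constant for $f$, and take $\int_0^t(1+k+m)$ as the new time. We may then work on an interval $[0,T]$ with $k=m=1$. Only a tube around $\bar x$ matters. To keep all solutions defined, extend the fields outside a closed tube by composing with the nearest-point projection, and extend $g$ from a neighborhood of $\bar x(T)$ to a Lipschitz map.

By a *field* we now mean a selection of $\operatorname{co}F$ that is measurable in $t$ and $1$-Lipschitz in $x$. Let $x_v$ be the solution generated by a field $v$ from $x_0$, and let $\Phi_I(\xi,v)$ be its flow across an interval $I$. Set
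$$d(v,w)=\operatorname{meas}\{t:v(t,\cdot)\ne w(t,\cdot)\}.$$
Gronwall's inequality gives $\|x_v-x_w\|\le2e^Td(v,w)$.

Write $w\succeq v$ if, for a.e. $t$, either $w(t,\cdot)=v(t,\cdot)$ or $w(t,\cdot)$ is $C^1$ inside the tube. This relation is transitive.

**Lemma 3.1.** *There are $\delta,K>0$ with the following property. Suppose $d(v,f)<\delta$, $|y|<\delta$, and $I$ is an interval, possibly empty, of length less than $\delta$. Then some field $w\succeq v$ agrees with $v$ on $I$ and satisfies*
$$g(x_w(T))\in y+D,\qquad d(v,w)\le K\operatorname{dist}(g(x_v(T)),y+D).$$

**Proof.** Suppose the assertion fails for $\delta=1/j$ and $K=\sqrt j$, with data $v_j,I_j,y_j$. The corresponding distances $e_j$ are positive and $O(1/j)$.

Consider measurable controls $u:[0,T]\to\{0,1,2,\dots\}$ that vanish on $I_j$. The value $0$ selects $v_j$, and $i\ge1$ selects $\varphi_i$. These controls form a complete space under the metric $\operatorname{meas}\{u\ne u'\}$. Ekeland's principle gives a control $u_j$, within $\sqrt j\,e_j$ of the zero control, that minimizes
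$$\operatorname{dist}(g(x_u(T)),y_j+D)+j^{-1/2}\operatorname{meas}\{u\ne u_j\}.$$
Let $x_j$ be its arc. The distance term is positive at $u_j$, since otherwise the assertion would hold.

Let $E_j$ be the union of $I_j$, $\{u_j\ne0\}$ and $\{v_j\ne f\}$. Then $\operatorname{meas}E_j\to0$ and $x_j\to\bar x$ uniformly.

Apply the nonsmooth maximum principle [15, Theorem 6.2.1] to this free endpoint problem. It gives arcs $p_j$ with $|\dot p_j|\le|p_j|$ such that, a.e. outside $E_j$ and for all $i$,
$$-\dot p_j^\top\in p_j^\top\partial_x^cf(t,x_j),\qquad
\langle p_j,\varphi_i(t,x_j)-f(t,x_j)\rangle\le j^{-1/2}.$$
By the chain rule and the formula for the subdifferential of a distance [12, 10.49 and 8.53], we have $-p_j(T)\in\partial\langle l_j,g\rangle(x_j(T))$. Here $l_j$ is a unit normal to $D$ at a point nearest to $g(x_j(T))-y_j$.

Pass to a subsequence with $l_j\to l$, $p_j\to p$ uniformly, and $\sum\operatorname{meas}E_j<\infty$. Closedness of the limiting constructions gives $l\in N_D(g(\bar x(T)))$ and (1). The closure theorem for convex-valued inclusions [15, Theorem 2.5.3] gives (2). Density of the $\varphi_i$ gives (3). Since $|l|=1$, this is a contradiction. ∎

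Decrease $\delta$ so that arcs within $10e^T\delta$ of $\bar x$ lie inside the tube. Fix $y$ with $|y|<\delta$, and call a field $v$ *feasible* if $g(x_v(T))\in y+D$.

**Definition 3.1.** A field $v$ has an *$r$-frame* on $I=[a,b]$ if there is an affine family $v_\theta=v+\sum_{i=1}^r\theta_iu_i$, for $\theta$ near $0\in\mathbb R^r$, such that:

- each $v_\theta$ is a field on $I$ that is $C^1$ in $x$;
- the map $\theta\mapsto\Phi_I(x_v(a),v_\theta)$ has injective derivative at $0$.

We allow $a=b$, so $0$-frames always exist. For an open interval $J$ meeting $(0,T)$, let $r(v,J)\le n$ be the largest $r$ for which $v$ has an $r$-frame on a closed subinterval of $J$.

A frame of $v$ persists for every $w\succeq v$ with $d(v,w)$ small enough. To see this, replace $u_i$ by zero at the times where $w\ne v$. The columns of the derivative are
$$\int_I Z(b,t)u_i(t,x_v(t))\,dt,$$
where $Z$ is the transition matrix of $D_xv(t,x_v(t))$. By dominated convergence, the corresponding columns for $w$ tend to these as $d(v,w)\to0$.

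**Lemma 3.2.** *Let $v_0$ be feasible and $\varepsilon_0>0$. There is a feasible $v$ with $d(v,v_0)\le\varepsilon_0$ such that each rational open interval $J$ meeting $(0,T)$ admits $\varepsilon_J>0$ with*
$$r(w,J)\le r(v,J)\quad\text{for all feasible }w\succeq v\text{ with }d(v,w)<\varepsilon_J.$$

**Proof.** Enumerate the intervals as $J_1,J_2,\dots$. Choose $v_j$ to maximize $r(\cdot,J_j)$ among feasible $w\succeq v_{j-1}$ with $d(w,v_{j-1})<\varepsilon_{j-1}$. Then choose $\varepsilon_j>0$ so that
$$d(v_j,v_{j-1})+2\varepsilon_j<\varepsilon_{j-1}$$
and so that a maximal frame of $v_j$ in $J_j$ persists for all $w\succeq v_j$ with $d(w,v_j)\le\varepsilon_j$.

The distances $d(v_j,v_{j-1})$ are summable, so $v_j(t,\cdot)$ is eventually constant for a.e. $t$. The limit $v$ is feasible, $v\succeq v_j$, and $d(v,v_j)\le\varepsilon_j$. Thus $r(v,J_j)\ge r(v_j,J_j)$. Every feasible $w\succeq v$ with $d(v,w)<\varepsilon_j$ was a competitor at step $j$, so $r(w,J_j)\le r(v_j,J_j)$. ∎

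The main step is that a rank bound on feasible fields alone constrains all nearby relaxed solutions.

**Lemma 3.3.** *Let $v$ be feasible and $x=x_v$. Let $a<c\le b$, with $b-a<\varepsilon$ and $d(v,f)+\varepsilon<\delta$. Suppose that $v$ has an $r$-frame on $[c,b]$, and that no feasible $w\succeq v$ with $d(v,w)<\varepsilon$ has an $(r+1)$-frame on $[a,b]$.*

*Then there are $\gamma>0$, a closed ball $\Theta\subset\mathbb R^r$ about $0$, and an embedding $\mu:\Theta\to\mathbb R^n$ with $\mu(0)=x(c)$, such that $X(c)\in\mu(\Theta)$ for every relaxed solution $X$ on $[a,c]$ with $X(a)=x(a)$ and $\|X-x\|\le\gamma$.*

**Proof.** *The disc.* Let $v_\theta$ be the frame, and put $P(\zeta,\theta)=\Phi_{[c,b]}(\zeta,v_\theta)$. Define $\mu$ by $P(\mu(\theta),\theta)=x(b)$. Its derivative at $0$ is $-P_\zeta^{-1}P_\theta$, which is injective.

Choose a linear map $\pi:\mathbb R^n\to\mathbb R^r$ with $\pi P_\theta(x(c),0)=\mathrm{Id}$. Take $\Theta$ of small radius $R$, so that $\mu$ is injective on $\Theta$ and $v_\theta$ is a field for $\theta$ near $\Theta$. If $R$ and then $\beta>0$ are small enough, then
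$$|\pi P_\theta(\zeta,\theta)-\mathrm{Id}|\le\tfrac12,\qquad |\pi P(\zeta,0)-\pi x(b)|\le R/8$$
for $\theta\in\Theta$ and $|\zeta-x(c)|\le\beta$. For these $\zeta$ and $\theta$,
$$|\pi P(\zeta,\theta)-\pi x(b)|\le R/8\quad\Longrightarrow\quad|\theta|\le R/2.\tag{5}$$

*A smooth path of fields.* Let $X$ be as in the statement, and let $0<\lambda\le\gamma$. By choosing an index in (H4) measurably, we obtain $C^1$ fields $w^0,w^1$ on $[a,c]$ with
$$|w^0(t,x)-\dot x|\le\lambda,\qquad |w^1(t,X)-\dot X|\le\lambda.$$
Put $w^s=(1-s)w^0+sw^1$. The arc $(1-s)x+sX$ solves the equation of $w^s$ up to an error $\lambda+\gamma$. By Gronwall's inequality we can therefore fix $\gamma$, independently of $X$ and $\lambda$, so that
$$|\Phi_{[a,c]}(\xi,w^s)-x(c)|\le\beta\quad\text{for }|\xi-x(a)|\le\gamma,\ 0\le s\le1.$$

Let $w_{s,\theta}$ equal $w^s$ on $[a,c]$ and $v_\theta$ on $(c,b]$. The map $\Psi(\xi,s,\theta)=\Phi_{[a,b]}(\xi,w_{s,\theta})$ is $C^1$ on the compact set
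$$\Omega=\{|\xi-x(a)|\le\gamma\}\times[0,1]\times\Theta.$$
On $\Omega$ the function $\vartheta=-(\pi\Psi_\theta)^{-1}\pi\Psi_s$ is defined and bounded.

Say that $(\xi,s,\theta)$ is *attained at cost $\kappa$* if some feasible $w\succeq v$ equals $w_{s,\theta}$ on $[a,b]$, has $x_w(a)=\xi$, and differs from $v$ outside $[a,b]$ on a set of measure at most $\kappa$. Suppose a point of $\Omega$ with $0<s<1$ is attained at cost $\kappa<\varepsilon-(b-a)$. By hypothesis, $(\Psi_s,\Psi_\theta)$ has rank at most $r$ there. Since $\pi\Psi_\theta$ is invertible,
$$\Psi_s+\Psi_\theta\vartheta=0\quad\text{at that point}.\tag{6}$$

*Continuation.* We repeatedly replace a feasible field on $[a,b]$ and then restore feasibility by Lemma 3.1, with $I=[a,b]$. Suppose the replacement moves the state at $b$ by at most $\Delta$. Then the correction takes place outside $[a,b]$ on a set of measure at most $c_1\Delta$, and the two operations together move the states at $a$ and $b$ by at most $c_1\Delta$. Here and below, the constants $c_i$ depend only on $T$, $K$ and the Lipschitz constant of $g$.

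Let $h=1/N$. First replace $v$ by $w_{h,0}$, which moves the state at $b$ by $O(\lambda+h)$. After correction, a point $(\xi_1,h,\theta_1)$ with $\theta_1=0$ is attained.

Given an attained point $(\xi_i,ih,\theta_i)$ with $i<N$, put
$$\theta_{i+1}=\theta_i+h\,\vartheta(\xi_i,ih,\theta_i),$$
replace the field by $w_{(i+1)h,\theta_{i+1}}$, and correct. By (6) and uniform continuity of $D\Psi$ on $\Omega$, this replacement moves the state at $b$ by at most $h\,o_h$. Here $o_h$ is independent of $i$ and tends to $0$ with $h$, for fixed $\lambda$.

As long as the construction continues, the accumulated cost and the two quantities
$$|\xi_i-x(a)|,\qquad|\Psi(\xi_i,ih,\theta_i)-x(b)|$$
are at most $c_2(\lambda+h+o_h)$. Take $\lambda$ small, and then $h$ small. The cost then stays below $\varepsilon-(b-a)$, so (6) and Lemma 3.1 remain applicable. Also $|\xi_i-x(a)|\le\gamma$, and (5) gives $|\theta_i|\le R/2$, whence $\theta_{i+1}\in\Theta$. By induction the construction reaches $i=N$.

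At that step $s=1$, and Gronwall's inequality gives
$$|P(X(c),\theta_N)-x(b)|\le c_3(\lambda+h+o_h).$$
Let $h\to0$ and then $\lambda\to0$. By compactness, $P(X(c),\theta)=x(b)$ for some $\theta\in\Theta$. Thus $X(c)=\mu(\theta)$. ∎

**Proof of Theorem 3.1.** For $y=0$, take $\bar x$. For small $y\ne0$, apply Lemma 3.1 to $f$, and then Lemma 3.2 with $\varepsilon_0=|y|$. The resulting feasible field $v$ satisfies $d(v,f)\le(K+1)|y|<\delta/2$. We show that the endpoint of $x=x_v$ is reached by an element of $S_F$.

For $t\in(0,T)$, let $r(t)$ be the minimum of $r(v,J)$ over rational open intervals $J\ni t$. Set $T_r=\{t:r(t)\ge r\}$. Every neighborhood of a point of $T_r$ contains an interval on which $v$ has an $r$-frame. A subset of the line has at most countably many points isolated from the right. Hence all but countably many $a\in(0,T)$ are limits from the right of points of $T_{r(a)}$.

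Fix such an $a$ and write $r=r(a)$. Choose $J\ni a$ with $r(v,J)=r$, and put $\varepsilon=\min(\varepsilon_J,\delta/2)$. There is an $r$-frame on an interval $[c,b]$ with $a<c\le b<a+\varepsilon$ and $[a,b]\subset J$. Lemma 3.3 supplies $\gamma$ and $\mu$.

*We claim that for every $a'\in(a,c)$, a solution of the original inclusion on $[a,a']$ joins $x(a)$ to $x(a')$.*

There is a second $r$-frame inside $(a,a')$. Let $x_\alpha$ be the relaxed solution on $[a,c]$ that starts at $x(a)$, follows this frame with parameter $\alpha$, and follows $v$ elsewhere. Restrict $\alpha$ to a closed ball $B\subset\mathbb R^r$ about $0$, so small that $\|x_\alpha-x\|\le\gamma/2$ and $\alpha\mapsto x_\alpha(c)$ is injective. Then
$$\alpha\mapsto\mu^{-1}(x_\alpha(c))$$
is a continuous injection of $B$ into $\mathbb R^r$ that fixes $0$. It therefore has degree $\pm1$ at $0$.

By Theorem 2.1, approximate $x_\alpha$ on $[a,a']$ by a continuous family $X_\alpha$ of solutions of the original inclusion. Continue them on $[a',c]$ by the flow of $v$. If the approximation is close enough, Lemma 3.3 gives $X_\alpha(c)\in\mu(\Theta)$, and $\mu^{-1}(X_\alpha(c))$ vanishes for some $\alpha$ by stability of the degree. When $r=0$, it vanishes because $\Theta$ is a point. So $X_\alpha(c)=x(c)$, and backward uniqueness gives $X_\alpha(a')=x(a')$. This proves the claim.

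By Vitali's covering theorem, almost all of $[0,T]$ is covered by countably many disjoint intervals $[a,a']$ as in the claim, each of length at most $|y|$. Define $\dot z$ on each of them to be the velocity of the solution just found, and put $z(t)=x_0+\int_0^t\dot z$.

The arcs $z$ and $x$ have the same increment on each chosen interval. They therefore agree at $T$ and at the endpoints of all these intervals. Consequently $z\in S_F$, $g(z(T))\in y+D$, and
$$\|z-\bar x\|\le2|y|+2e^T(K+1)|y|.\qquad∎$$

## 4 Construction of the Counterexample

We first construct a Lipschitz quotient map, in the terminology of [1], whose only zero is topologically removable.

**Lemma 4.1.** *There is a Lipschitz, positively homogeneous, semialgebraic map $q:\mathbb R^5\to\mathbb R^4$ such that:*

1. *$|q(\xi)|=|\xi|$, and the last component of $q(\xi)$ is $\xi_5$;*
2. *$|\zeta|\ge|l|$ for every $\zeta\in\partial\langle l,q\rangle(\xi)$;*
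3. *the restriction $q:S^4\to S^3$ is null-homotopic.*

**Proof.** Define $S:\mathbb C\to\mathbb C$ and $\eta:\mathbb C^2\to\mathbb C\times\mathbb R$ to vanish at the origin, and elsewhere by
$$S(a)=\frac{a^2}{|a|},\qquad \eta(a,b)=\frac{(2a\bar b,\ |a|^2-|b|^2)}{\sqrt{|a|^2+|b|^2}}.$$
On $\mathbb R^5=\mathbb C^2\times\mathbb R$, put $q(a,b,c)=(\eta(S(a),b),c)$. Both $S$ and $\eta$ preserve norms, which gives property 1.

Away from the origin, $S$ and $\eta$ are submersions, with singular values $1,2$ and $1,2,2$ respectively. A segment avoiding the origin can thus be lifted, from any preimage of its first point, to a path of no greater length. By approximation, the distance from any point to a given fiber is at most the distance between the two images. This property passes to products with the identity and to compositions, so $q$ has it.

Let $\zeta$ be a Fréchet subgradient of $\langle l,q\rangle$ at $\xi$, with $l\ne0$. Choose $\xi'$ with $q(\xi')=q(\xi)-rl/|l|$ and $|\xi'-\xi|\le r$. Then $-r|l|\ge-r|\zeta|-o(r)$, so $|\zeta|\ge|l|$. Taking limits gives property 2.

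On $S^4$, the map $q$ is a self-map of degree two followed by the suspension of the Hopf map. Its class is therefore twice an element of $\pi_4(S^3)=\mathbb Z/2$ [5], and so is zero. ∎

Next we remove the zero by a deformation whose velocity is almost Lipschitz.

**Lemma 4.2.** *Let $\omega$ be as in Theorem 3.2. There is a map $Q:\mathbb R^5\times\mathbb R\to\mathbb R^4$, of class $C^1$ in its second variable $w$, such that*
$$Q(\xi,0)=q(\xi),\qquad Q(\xi,w)\ne0\ \text{ for }w>0.$$
*Moreover, $Q_w$ is everywhere differentiable and has modulus $O(\omega)$ on bounded sets.*

**Proof.** Replace $\omega(r)$ by $\min(\omega(r),r^{2/3})$, and then by an average of $\omega(sr)$ against a smooth probability density in $s\in(\frac12,1)$. This only decreases $\omega$ and preserves the hypotheses. So we may assume that $\omega$ is smooth on $(0,\infty)$ and that $\omega(r)\le r^{2/3}$.

Put $\psi(r)=r/\omega(r)$ and $\psi(0)=0$. Then $\psi$ is continuous, and concavity gives
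$$0\le\omega'\le\omega/r,\qquad 0\le\psi'\le\psi/r.\tag{7}$$

Fix $e\in S^3$. Choose a continuous $H:\mathbb R\times S^4\to S^3$ with $H(s,\cdot)=q$ for $s\le\frac43$ and $H(s,\cdot)=e$ for $s\ge\frac53$. Smoothing $H-q$ gives a $C^\infty$ map $B$ with $|q+B-H|<\frac12$ that vanishes for $s\le1$ and is independent of $s$ for $s\ge2$. Thus $q+B$ never vanishes, and $\langle q+B,e\rangle>0$ for $s\ge2$.

Let $\kappa\ge0$ be a $C^\infty$ function that is positive exactly on the open set $\{w>2\psi(|\xi|)\}$. With $r=|\xi|$, define
$$Q(\xi,w)=q(\xi)+r\,B\Big(\frac w{\psi(r)},\frac\xi r\Big)+\kappa(\xi,w)e,$$
where the middle term is zero for $\xi=0$.

Clearly $Q(\xi,0)=q(\xi)$. Let $w>0$. If $\kappa(\xi,w)>0$, then $\langle Q,e\rangle>0$. If $\kappa(\xi,w)=0$, then $r>0$ and $Q=r(q+B)\ne0$.

It remains to examine $Q_w=A+\kappa_we$, where
$$A(\xi,w)=\omega(r)\,B_s\Big(\frac w{\psi(r)},\frac\xi r\Big),\qquad A(0,w)=0.$$
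The map $A$ vanishes unless $\psi(r)\le w\le2\psi(r)$, so it is smooth except at the origin. On its support,
$$|A|=O(\omega(r))=O(r^{1/3}\psi(r))=O(r^{1/3}w).$$
Hence $A$ is differentiable at the origin too.

By (7), $|DA|=O(\omega(r)/r)$ on bounded sets. Take two points at distance $\Delta$. If one of them has $r\le2\Delta$, both values of $A$ are $O(\omega(3\Delta))=O(\omega(\Delta))$. Otherwise $r\ge\Delta$ along the segment between them. Since $\omega(r)/r$ is nonincreasing, the two values again differ by $O(\omega(\Delta))$. ∎

**Proof of Theorem 3.2.** Write $x=(\sigma,\xi,z,w,y)\in\mathbb R\times\mathbb R^5\times\mathbb R\times\mathbb R\times\mathbb R^4$, and set
$$g_0(x)=-\sigma,\qquad g_1(x)=q(\xi)-\sigma y.$$
For $t\le\frac12$, let $F(t,x)$ be the closed unit ball of the $(\sigma,\xi)$-subspace. For $t>\frac12$, let $F(t,x)=\{a(t,x),-a(t,x)\}$, where
$$a(t,x)=\big(0,\ 0,\ \sigma,\ 2(1-t)\sigma z,\ -2(1-t)z\,Q_w(\xi,w)\big).$$
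Properties 1 and 2 follow from Lemma 4.2, with $Gu=(u,0)$ on the first half of the interval and $Gu=u_1a$ on the second.

Since $a(t,0)=0$, the zero arc belongs to $S_F$ and satisfies the constraint. Let $x\in S_F$ be arbitrary. At $t=\frac12$ we have $z=w=0$ and $y=0$. Afterwards $\sigma$ and $\xi$ are constant, and
$$|\dot z|=|\sigma|,\qquad \dot w=2(1-t)z\dot z,\qquad \frac{d}{dt}\big(\sigma y+Q(\xi,w)\big)=0.$$
Integration gives
$$w(1)=\int_{1/2}^1z^2\,dt,\qquad g_1(x(1))=Q(\xi,w(1)).$$
If $\sigma(1)\ne0$, then $z$ is not identically zero. Thus $w(1)>0$ and $g_1(x(1))\ne0$. Every admissible arc therefore has cost zero, which proves property 3.

For $f=0$, condition (2) makes $p$ constant. Condition (3) on $[0,\frac12]$ then gives $p_\sigma=0$ and $p_\xi=0$. By (4), $l_0=0$ and $0\in\partial\langle l_1,q\rangle(0)$. Lemma 4.1 gives $l_1=0$, and $\nu=0$ because $C=\mathbb R^{12}$. So there are no nontrivial multipliers.

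Finally consider $C'=g_1^{-1}(0)$. Every subgradient of $\langle l,g_1\rangle$ has the form
$$(-\langle l,y\rangle,\ \zeta,\ 0,\ 0,\ -\sigma l),\qquad|\zeta|\ge|l|.$$
It is nonzero when $l\ne0$. By [12, 10.50], every normal to $C'$ is therefore of this form. At the origin these vectors lie in the $\xi$-subspace, and so does Clarke's normal cone. The equations $p_\sigma=0$ and $p_\xi=0$ again force $l_0=0$ and $\nu=0$. ∎

## 5 Examples and Comments

Theorem 3.1 adds information even when $\operatorname{co}F$ has a bilinear parametrization.

**Example 5.1.** Let $x=(\sigma,\xi,y)$ range over the open unit ball of $\mathbb R\times\mathbb R^5\times\mathbb R^4$. Take $x_0=0$, $C=\mathbb R^{10}$, $g_0=-\sigma$ and $g_1=q(\xi)-y$. For $t\le\frac12$, let $F$ be the closed unit ball of the $(\sigma,\xi)$-subspace. For $t>\frac12$, let
$$F(t,x)=\{(0,0,v):|v|=2|\xi|\}.$$
This set has convex hull $\{(0,0,A\xi):|A|\le2\}$, where $|A|$ is the operator norm. So (H1)–(H4) hold. The computation in Section 4, with $f=0$, shows that Corollary 3.1.1 excludes the arc $\bar x=0$.

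*The Euler–Lagrange and Hamiltonian inclusions do not exclude it.* Take $l_0=0$, $l_1=e_4$, and
$$p(t)=\big(0,\ -\max(2t-1,0)\,e_5,\ e_4\big).$$
Then (3) and (4) hold. For $t>\frac12$, the vector $(\dot p,p)$ is normal to the graph of $F(t,\cdot)$ at the points $\xi=se_5$, $v=2se_4$ with $s>0$. Also, $(-\dot p,0)$ is the limit as $s\downarrow0$ of the gradients of the Hamiltonian $2|\xi||p_y|$ at $\xi=se_5$. For $t<\frac12$ both inclusions are immediate.

*Zhu's condition does not exclude it, for any Lipschitz parametrization or derivate container.* Let $f$ be a Lipschitz selection of $\operatorname{co}F$ with $f(t,0)=0$, and let $\Phi$ be its flow across $[\frac12,1]$. For $g=(g_0,g_1)$,
$$P(\sigma,\xi):=g(\Phi(\sigma,\xi,0))=\big(-\sigma,\ q(\xi)-Y(\sigma,\xi)\big),\qquad |Y|\le|\xi|.$$

By Lemma 4.1 there is a continuous, nowhere vanishing $\tilde q$ that equals $q$ for $|\xi|\ge1$. Let $\chi_\varepsilon(\xi)\in[0,1-\varepsilon]$ be continuous, zero for $|\xi|\le\varepsilon$, and equal to $1-\varepsilon$ for $|\xi|\ge2\varepsilon$. The maps
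$$\big(-\sigma,\ \varepsilon\tilde q(\xi/\varepsilon)-\chi_\varepsilon Y\big)$$
have no zeros and converge to $P$ uniformly near $0$.

Form $C^1$ maps $P_i\to P$ by replacing $f$ with its mollifications in $x$, and $g$ with the maps $g^i$ of the container. Suppose that, for some $c>0$, we had $|DP_i^\top l|\ge c|l|$ for all $l$ on a fixed ball, for all large $i$. After smoothing $P_i$, horizontal lifts of radial segments would give continuous right inverses on balls of a fixed radius about $P_i(0)$. By Brouwer's theorem, every continuous map close enough to $P$ would then have a zero. This is impossible.

Hence there are $i_j\to\infty$, points $b_j\to0$ and unit vectors $l_j$ with $DP_{i_j}(b_j)^\top l_j\to0$. Along a subsequence, the classical adjoint arcs of the mollified systems converge on $[\frac12,1]$ to a solution $p$ of (2). This arc satisfies
$$p(1)=h^\top l,\qquad h\in\Lambda g(0),\qquad|l|=1,\qquad (p_\sigma,p_\xi)(\tfrac12)=0.$$
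Extending $p$ as a constant to $[0,\frac12]$ gives (2) and (3) on the whole interval.

The same argument, with $Y=0$, applies to the selection $f=0$ in Theorem 3.2. That optimal arc thus has multipliers for every derivate container, and has none for the limiting subdifferential or for Clarke's normal cone.

We do not know whether Theorem 3.1 holds under (H1)–(H3) alone. Continuity of the derivatives is used in the persistence of frames and in Lemma 3.3, while the counterexample needs $\omega(r)/r\to\infty$.
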